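# OPTIMAL MOMENT CONDITIONS FOR CROSS-VALIDATED KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression from independent and identically distributed data with $\mathbf EY^2<\infty$ is studied. The kernel is boxed or Gaussian. The bandwidth is chosen by leave-one-out cross-validation among polynomially many candidates, one of which satisfies the usual conditions. It is shown that, for every design, the $L_2$ error tends to zero almost surely if $\mathbf E\{Y^2\log(e+|Y|)\}<\infty$. Two weaker tail conditions give convergence in mean and in probability. All three conditions are exact: for one fixed boxed kernel and a geometric grid of scalar bandwidths, *every* tail which violates one of them admits a counterexample. In dimension $d\ge2$ the optimal moment condition is also found for each boxed kernel and for the Gaussian kernel, when the candidates form a sufficiently dense grid of matrices with eigenvalues in $[n^{-\beta},n^{-\alpha}]$, $0<\alpha<\beta<1/d$. It is integrability of $Y^2\log|Y|$ for full matrices and of $Y^2\log\log|Y|$ for diagonal matrices, the logarithms being taken at large values of $|Y|$.

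*Key words and phrases:* Bandwidth matrices, cross-validation, kernel estimates, moment conditions, universal consistency.

## 1. Introduction

### 1.1 *Nonparametric regression*

Suppose that the pairs $(X,Y),(X_1,Y_1),\dots$ in $\mathbb R^d\times\mathbb R$ are independent and have a common distribution with $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$. An estimate $m_n$, computed from the first $n$ observations, is judged by its $L_2$ error $\int|m_n-m|^2d\mu$. This is the amount by which its quadratic prediction risk exceeds the smallest possible one.

### 1.2 *Universal consistency*

One speaks of weak consistency if the $L_2$ error tends to zero in mean, and of strong consistency if it does so almost surely. Consistency is *universal* if nothing beyond $\mathbf EY^2<\infty$ is required.

The subject goes back to Stone (1977). Kernel estimates with deterministic bandwidths were shown to be weakly universally consistent by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) proved their strong consistency for bounded $Y$. For strong universal consistency with suitable kernels and deterministic bandwidths, see Walk (2005) and Hansmann *et al.* (2019).

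### 1.3 *Cross-validated kernel estimates*

Kohler, Krzyżak and Walk (2003, Theorem 2.2) considered a boxed kernel and a bandwidth selected by cross-validation from polynomially many values. They proved weak and strong consistency for every design and every regression function, provided that $Y$ is bounded.

Boundedness is also assumed in the risk bounds of Walk (2002) and Györfi *et al.* (2002, Chapter 8), and in the analysis of $K$-fold cross-validation over bandwidth matrices by Conn and Li (2017). Unbounded responses have been treated under additional structure. Härdle and Marron (1985) assume smoothness and bounded conditional moments. Avelin and Viitasaari (2022) assume a logarithmic Sobolev inequality and stabilize the denominator of the estimate. The sensitivity of cross-validation to outliers is discussed by Leung (2005).

We determine exactly how far the boundedness assumption of Kohler *et al.* (2003) can be relaxed. Theorem 2.1 gives one tail condition for each of three modes of convergence, and Theorem 2.2 shows that each is necessary. In particular, their theorem becomes false if boundedness is replaced by square integrability. Theorem 2.3 gives the optimal moment conditions for standard kernels when a diagonal or full bandwidth matrix is selected. We also find the exact level at which the estimate must be truncated to restore universal consistency.

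The positive result builds on the covering and concentration arguments of Kohler *et al.* (2003), on the cones of Stone (1977), and on a martingale argument of Aden-Ali *et al.* (2023).

### 1.4 *Notation*

The Euclidean norm is $\|\cdot\|$, the indicator of $A$ is $I_A$, and $T_Lz=\max\{-L,\min\{z,L\}\}$. We use $0/0=0$ and put

$$\ell_1(t)=\log(e+t),\qquad \ell_2(t)=\ell_1(\ell_1(t)).$$

A *bandwidth* is a symmetric positive definite $d\times d$ matrix $H$. A number $h>0$ is identified with $h$ times the identity. Set $\|x\|_H=\|H^{-1}x\|$ and $K_H(x)=K(H^{-1}x)$. Two bandwidths $G,H$ are *close* if $\frac12\|x\|_G\le\|x\|_H\le2\|x\|_G$ for all $x$.

A measurable kernel $K$ is *boxed* if, after multiplication by a positive constant,

$$bI_{\{\|u\|<r\}}\le K(u)\le I_{\{\|u\|<R\}}$$

for some $b,r,R>0$. We always use this normalization. The naive and Epanechnikov kernels and their product versions are boxed. The Gaussian kernel $\exp(-\|u\|^2/2)$ satisfies the left inequality with $r=1$, $b=e^{-1/2}$.

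### 1.5 *Outline*

Section 2 contains the three theorems, and Sections 3 to 5 contain their proofs. The published results on which we rely are collected in the Appendix.

## 2. Main results

For a bandwidth $H$ let

$$m_n^{(H)}(x)=\frac{\sum_{j=1}^nK_H(x-X_j)Y_j}{\sum_{j=1}^nK_H(x-X_j)},\qquad J_n(H)=\int|m_n^{(H)}-m|^2d\mu .$$

Let $m_{n,i}^{(H)}$ be the same estimate without the $i$-th observation. Given a finite deterministic set $\mathcal Q_n$ of bandwidths, let $H_n$ be any measurable minimizer over $\mathcal Q_n$ of

$$CV_n(H)=\sum_{i=1}^n\big(m_{n,i}^{(H)}(X_i)-Y_i\big)^2 .$$

We impose the two conditions of Kohler *et al.* (2003):

$$|\mathcal Q_n|=O(n^\tau)\quad\text{for some }\tau>0,\tag{2.1}$$

$$\mathcal Q_n\text{ contains a scalar }h_n^*\text{ with }h_n^*\to0,\quad n(h_n^*)^d\to\infty.\tag{2.2}$$

**Theorem 2.1.** *Let $K$ be boxed or Gaussian, and assume* (2.1), (2.2) *and $\mathbf EY^2<\infty$. The following statements hold with $\ell=\ell_1$. They also hold with $\ell=\ell_2$ if, for large $n$, all members of $\mathcal Q_n$ are diagonal with diagonal entries in $[n^{-\tau},n^\tau]$.*

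a) *$J_n(H_n)\to0$ in probability if*

$$t^2\ell(t)\,\mathbf P\{|Y|>t\}\to0\qquad(t\to\infty).\tag{2.3}$$

b) *$\mathbf EJ_n(H_n)\to0$ if*

$$\ell(t)\,\mathbf E\{Y^2I_{\{|Y|>t\}}\}\to0\qquad(t\to\infty).\tag{2.4}$$

c) *$J_n(H_n)\to0$ a.s. if*

$$\mathbf E\{Y^2\ell(|Y|)\}<\infty.\tag{2.5}$$

d) *If $0<L_n\uparrow\infty$ and $L_n^2\ell(n)/n\to0$, then $T_{L_n}m_n^{(H_n)}$ is weakly and strongly universally consistent.*

The proof shows that the price of selecting the bandwidth is at most of order $n^{-1}\ell(n)\max_{i\le n}Y_i^2$. Here $\ell(n)$ bounds, up to a constant, the logarithm of the number of candidates which differ by more than a constant factor. The next theorem shows that cross-validation really pays this price.

**Theorem 2.2.** *Let $d\ge1$, $n_s=16^{ds}$ and*

$$K(u)=I_{\{\|u\|\le1/2\}}+I_{\{1\le\|u\|\le3/2\}},$$

$$\mathcal Q_n=\{3^{-j}:s\le j<2^{s+1}\}\qquad(n_s\le n<n_{s+1}).$$

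*This kernel is boxed, and* (2.1) *and* (2.2) *hold. Let $\ell=\ell_1$.*

a) *Let $U\ge0$ be any square integrable random variable which, in place of $|Y|$, violates one of* (2.3)–(2.5). *Then there is a distribution with bounded $X$, $m\equiv0$ and*

$$\mathbf P\{|Y|>t\}=\mathbf P\{U>t\}\quad\text{for all large }t,$$

*for which the corresponding conclusion of Theorem 2.1 fails. In the case of* (2.5), *$\limsup J_n(H_n)>0$ a.s.*

b) *If $0<L_n\uparrow\infty$ and $L_n^2\ell(n)/n\not\to0$, then for some distribution with $\mathbf EY^2<\infty$ the $L_2$ error of $T_{L_n}m_n^{(H_n)}$ does not tend to zero in probability.*

The idea is to surround a large response by $N$ small sites, each of which is affected by that response under exactly one candidate bandwidth. If the sites have mass a small multiple of $(\log N)/n$, then one of them contains no observation. Cross-validation selects the bandwidth which passes the large response to an empty site, since the error made there is not recorded in $CV_n$.

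The kernel of Theorem 2.2 has a gap in its support. When several bandwidth parameters are selected, no special kernel is needed.

**Theorem 2.3.** *Let $d\ge2$ and $0<\alpha<\beta<1/d$, and let $K$ be any boxed kernel or the Gaussian kernel. Consider either of the following cases:*

* *$\mathcal H_n$ consists of all bandwidths with eigenvalues in $[n^{-\beta},n^{-\alpha}]$, and $\ell=\ell_1$;*
* *$\mathcal H_n$ consists of the diagonal ones among them, and $\ell=\ell_2$.*

*Let $\mathcal Q_n\subset\mathcal H_n$ satisfy* (2.1) *and* (2.2), *and let every member of $\mathcal H_n$ be close to a member of $\mathcal Q_n$.*

a) *Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\phi(t)\ge t^2$ and*

$$\liminf_{t\to\infty}\frac{\phi(t)}{t^2\ell(t)}=0 .$$

*Then there is a distribution with $X$ uniform on a bounded open set, $m\equiv0$ and $\mathbf E\phi(|Y|)<\infty$, for which $J_n(H_n)$ is not bounded in probability and*

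$$\limsup_{n\to\infty}J_n(H_n)=\infty\quad\text{a.s.}$$

b) *Statement* b) *of Theorem 2.2 holds with the present $K$, $\mathcal Q_n$ and $\ell$.*

*Remark 1.* We have (2.5) $\Rightarrow$ (2.4) $\Rightarrow$ (2.3). Hence in the setting of Theorem 2.3, for nondecreasing $\phi(t)\ge t^2$, the condition $\mathbf E\phi(|Y|)<\infty$ guarantees weak or strong consistency if and only if $t^2\ell(t)=O(\phi(t))$ as $t\to\infty$.

*Remark 2.* The three conditions are different. For $\ell=\ell_1$, the tail $t^{-2}(\log t)^{-2}$ satisfies (2.3) but not (2.4). The tail $t^{-2}(\log t)^{-2}(\log\log t)^{-1}$ satisfies (2.4) but not (2.5).

*Remark 3.* Theorem 2.2 establishes necessity for the class of boxed kernels as a whole. It makes no claim about, say, the naive kernel with a scalar bandwidth. Its grid reaches below every power of $n$, and the $\ell_2$ part of Theorem 2.1 shows that a scalar grid of polynomial range could not serve. In Theorem 2.3, by contrast, every deterministic choice from $\mathcal Q_n$ is weakly consistent for the distribution constructed; see the end of Section 5.

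## 3. Proof of Theorem 2.1

We need four lemmas. Call a finite set $\mathcal B$ of bandwidths a *class* if all its members are close to one and the same bandwidth. For $x,z\in\mathbb R^d$ and a finite family $\mathcal S$ of points, repetitions allowed, put

$$w_{\mathcal B}(x,z,\mathcal S)=\max_{H\in\mathcal B}\frac{K_H(x-z)}{K_H(x-z)+\sum_{v\in\mathcal S}K_H(x-v)} .$$

This quantity does not increase when points are added to $\mathcal S$. The first lemma extends Lemma 4.1a) of Kohler *et al.* (2003) to classes and to the Gaussian kernel.

**Lemma 3.1.** *There is a constant $c_1=c_1(K,d)$ such that, for every class $\mathcal B$ and all $z,x_1,\dots,x_k$,*

$$\sum_{i=1}^kw_{\mathcal B}\big(x_i,z,(x_j)_{j\ne i}\big)\le c_1 .$$

*Proof of Lemma 3.1.* After an affine change of variables, $z=0$ and each kernel $K_H$ has the form $K(Ax)$ with $\|x\|/2\le\|Ax\|\le2\|x\|$. Partition $\mathbb R^d$ into congruent cubes $C$ of diameter $r/3$, and set

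$$\kappa(C)=\sup\{K(u):\|u\|\ge\operatorname{dist}(0,C)/2\}.$$

Then $\sum_C\kappa(C)<\infty$. A cube containing $k_C\ge2$ of the points contributes at most $k_C\kappa(C)/(b(k_C-1))\le2\kappa(C)/b$.

The remaining points lie in distinct cubes, and each contributes at most one. For a boxed kernel only finitely many cubes have $\kappa(C)>0$, so the proof is complete in that case.

For the Gaussian kernel, discard the boundedly many remaining points of norm less than one. Divide the others into boundedly many groups, within which the directions $x/\|x\|$ differ by at most $1/8$. Let $x'$ have least norm in a group, and let $x$ be another member. Then $x'=\theta x+v$, where $\theta=\|x'\|/\|x\|\le1$ and $\|v\|\le\|x'\|/8$. Consequently

$$\|A(x-x')\|\le(1-\theta)\|Ax\|+\|x'\|/4\le\|Ax\|-1/4 .$$

The contribution of $x$ is therefore at most $\max_AK(Ax)/K(A(x-x'))\le e^{-\|x\|/16}$. These bounds have a uniformly bounded sum over points in distinct cubes. □

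The next lemma is a version, for monotone functions, of the main theorem of Aden-Ali *et al.* (2023). The martingale method is theirs.

**Lemma 3.2.** *Let $f(x,\mathcal S)\in[0,B]$, $B>0$, be measurable, symmetric in the points of $\mathcal S$, and nonincreasing when points are added to $\mathcal S$. Suppose that $\sum_if(x_i,(x_j)_{j\ne i})\le A$ for all finite families $(x_i)$. Then, for $k\ge1$ and $u\ge0$,*

$$\mathbf P\Big\{k\int f\big(x,(X_i)_{i\le2k}\big)\mu(dx)>4(A+Bu)\Big\}\le e^{-u}.$$

*Proof of Lemma 3.2.* By scaling we may take $B=1$. Put

$$F_j=\int f(x,(X_i)_{i\le j})\mu(dx),\qquad\xi_j=f(X_j,(X_i)_{i<j}),\qquad\Xi=\sum_{j=k+1}^{2k}\xi_j.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbf E\{e^{-\xi_j}\mid X_1,\dots,X_{j-1}\}\le e^{-F_{j-1}/2}$. Successive conditioning and $F_{j-1}\ge F_{2k}$ give

$$\mathbf E\exp(kF_{2k}/2-\Xi)\le1 .$$

Let $\mathcal G_j$ be the $\sigma$-field of events in $\sigma(X_1,\dots,X_{2k})$ which are invariant under permutations of $X_1,\dots,X_j$. The variables $\xi_i$ with $i>j$ are $\mathcal G_j$-measurable, and $\mathbf E\{\xi_j\mid\mathcal G_j\}\le A/j$ by exchangeability. We use $e^x\le1+2x$ on $[0,1]$ and condition on $\mathcal G_{k+1},\dots,\mathcal G_{2k}$ in turn. This gives $\mathbf Ee^{\Xi}\le(1+2A/k)^k\le e^{2A}$.

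By the Cauchy–Schwarz inequality, $\mathbf E\exp(kF_{2k}/4)\le e^A$. Now apply Markov's inequality. □

The bounded case follows the lines of Kohler *et al.* (2003, Section 4).

**Lemma 3.3.** *Suppose that $|Y|\le L$, and put $\sigma_0^2=\mathbf E|Y-m(X)|^2$. Replacing one observation changes $CV_n(H)$ by at most $(16c_1+4)L^2$. Under* (2.1),

$$\max_{H\in\mathcal Q_n}\big|n^{-1}CV_n(H)-\sigma_0^2-J_n(H)\big|\to0\quad\text{a.s.}$$

*Proof of Lemma 3.3.* Deleting a term from a weighted mean of numbers in $[-L,L]$ changes the mean by at most $2L$ times the normalized weight of that term. By Lemma 3.1, replacing the $n$-th observation therefore changes the values $m_{n,i}^{(H)}(X_i)$, $i<n$, by at most $4Lc_1$ in total. The first assertion follows.

Since $\mathbf E\,CV_n(H)=n(\sigma_0^2+\mathbf EJ_{n-1}(H))$, Lemma A.1, (2.1) and the Borel–Cantelli lemma yield

$$\max_{H\in\mathcal Q_n}\big|n^{-1}CV_n(H)-\sigma_0^2-\mathbf EJ_{n-1}(H)\big|\to0\quad\text{a.s.}\tag{3.1}$$

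Moreover,

$$|J_n(H)-J_{n-1}(H)|\le8L^2\int w_{\{H\}}\big(x,X_n,(X_i)_{i<n}\big)\mu(dx).$$

Condition on $X_n$ and apply Lemma 3.2 with $A=c_1$, $B=1$ and $k=\lfloor(n-1)/2\rfloor$. For every integer $q\ge1$, the right side has $2q$-th moment $O(n^{-2q})$, uniformly in $H$. Thus $\mathbf EJ_n(H)-\mathbf EJ_{n-1}(H)=O(1/n)$, and Lemma A.2 gives

$$\mathbf E|J_n(H)-\mathbf EJ_n(H)|^{2q}=O(n^{-q}).$$

Taking $q>\tau+1$, we obtain $\max_{H\in\mathcal Q_n}|J_n(H)-\mathbf EJ_n(H)|\to0$ a.s. Together with (3.1), this proves the lemma. □

The last lemma controls large responses simultaneously for all candidates.

**Lemma 3.4.** *Let $\mathcal Q_n$ and $\ell$ be as in Theorem 2.1. Let $Z=g(X,Y)\ge0$ be integrable, and let $M_n^{(H)}$ be the kernel estimate with responses $Z_i=g(X_i,Y_i)$. For constants $B_s\in(0,\infty]$ set*

$$V_s=\max_{2^s\le n<2^{s+1}}\ \max_{H\in\mathcal Q_n}\int\min\{B_s,M_n^{(H)}\}\,d\mu .$$

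*Then, for large $s$,*

$$V_s\le c_2\Big(\mathbf EZ+\frac{\ell(2^s)}{2^s}\min\Big\{B_s,\max_{i\le2^{s+1}}Z_i\Big\}\Big)+\eta_s,$$

*where $0\le\eta_s\to0$ a.s. and in mean, and $c_2$ does not depend on $g$.*

*Proof of Lemma 3.4.* Put $\nu=2^s$, and divide $\bigcup_{\nu\le n<2\nu}\mathcal Q_n$ into $N_s$ classes. Singletons give $N_s=O(\nu^{\tau+1})$. In the diagonal case, rounding the diagonal entries down to powers of two gives $N_s=O(s^d)$. In both cases

$$\log(s^2N_s)=O(\ell(\nu)).\tag{3.2}$$

Split the numerator of $M_n^{(H)}$ into the terms with odd and with even index. Since $\min\{B_s,\cdot\}$ is subadditive on $[0,\infty)$, it suffices to treat each part. We consider the odd part; the even part is handled in the same way.

Condition on the observations with odd index, and let $O$ be the set of odd integers in $[1,2\nu]$. Set

$$A=c_1\sum_{i\in O}Z_i,\qquad B=\min\Big\{B_s,\max_{i\in O}Z_i\Big\},$$

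$$f_{\mathcal B}(x,\mathcal S)=\min\Big\{B,\sum_{i\in O}Z_i\,w_{\mathcal B}(x,X_i,\mathcal S)\Big\}.$$

The contribution of the odd part to $V_s$ is at most

$$V=\max_{\mathcal B}\int f_{\mathcal B}\big(x,(X_2,X_4,\dots,X_\nu)\big)\mu(dx).$$

If $B=0$, then $V=0$. Otherwise Lemma 3.1 shows that each $f_{\mathcal B}$ satisfies the hypotheses of Lemma 3.2. Take $k=\nu/4$ and define

$$\zeta_s=\Big(V-\frac4k\big(A+B\log(s^2N_s)\big)\Big)^+ .$$

By a union bound, the conditional probability of $\{\zeta_s>4Bu/k\}$ is at most $s^{-2}e^{-u}$. Hence $\mathbf P\{\zeta_s>0\}\le s^{-2}$ and $\mathbf E\zeta_s\le4s^{-2}\mathbf EB/k\le16s^{-2}\mathbf EZ$. Thus $\zeta_s\to0$ a.s. and in mean. Also $A/k\to4c_1\mathbf EZ$ in both senses, by the law of large numbers. The assertion now follows from (3.2). □

*Proof of Theorem 2.1.* In parts a)–c) put $L_n=\infty$, so that in all four parts the estimate is $\hat m_n=T_{L_n}m_n^{(H_n)}$. Fix $L>0$ and set

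$$Y'=T_LY,\qquad Z=(Y-Y')^2,\qquad\delta^2=\mathbf EZ.$$

A prime will mark a quantity formed with $Y'$ instead of $Y$.

Jensen's inequality and Lemma 3.1 give, for every $H$,

$$\sum_{i=1}^n\big|m_{n,i}^{(H)}(X_i)-m_{n,i}'^{(H)}(X_i)\big|^2\le c_1\sum_{j=1}^nZ_j.\tag{3.3}$$

By the triangle inequality in $\mathbb R^n$,

$$\big|CV_n(H)^{1/2}-CV_n'(H)^{1/2}\big|\le(1+\sqrt{c_1})\Big(\sum_{j=1}^nZ_j\Big)^{1/2}.$$

We apply this at $H_n$ and at $h_n^*$. We have $CV_n(H_n)\le CV_n(h_n^*)$, and $CV_n'(h_n^*)/n\to\sigma_0'^2$ a.s. by Lemmas 3.3 and A.3. With $c_3=2(1+\sqrt{c_1})$, it follows that

$$\limsup_{n\to\infty}CV_n'(H_n)/n\le(\sigma_0'+c_3\delta)^2\quad\text{a.s.}$$

A second application of Lemma 3.3 gives

$$\limsup_{n\to\infty}J_n'(H_n)\le2c_3\delta(\mathbf EY^2)^{1/2}+c_3^2\delta^2\quad\text{a.s.}\tag{3.4}$$

Since $J_n'(H_n)\le4L^2$, its excess over the right side also tends to zero in mean.

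Next, $\int|m-m'|^2d\mu\le\delta^2$. As soon as $L_n\ge L$, we also have

$$|\hat m_n-m_n'^{(H_n)}|^2\le\min\{4L_n^2,M_n^{(H_n)}\}.$$

Combine these bounds with (3.4) and Lemma 3.4, using $Z\le Y^2$. For $2^s\le n<2^{s+1}$ and large $s$ we obtain

$$\int|\hat m_n-m|^2d\mu\le\epsilon(L)+3c_2\rho_s+\eta_{n,L},\qquad
\rho_s=\frac{\ell(2^s)}{2^s}\min\Big\{4L_{2^{s+1}}^2,\max_{i\le2^{s+1}}Y_i^2\Big\}.$$

Here $\epsilon(L)$ is deterministic and tends to zero as $L\to\infty$, while $\eta_{n,L}\to0$ a.s. and in mean for each $L$. It remains to show that $\rho_s\to0$ in the required sense. In part d) this is immediate.

For the other parts fix $\epsilon>0$ and put $u_s^2=\epsilon2^s/\ell(2^s)$. Then $\ell(2^s)=O(\ell(u_s))$ and $2^s=O(u_s^2\ell(u_s))$. Furthermore,

$$\mathbf P\{\rho_s>\epsilon\}\le2^{s+1}\mathbf P\{|Y|>u_s\},\qquad
\mathbf E\rho_s\le\epsilon+2\ell(2^s)\mathbf E\{Y^2I_{\{|Y|>u_s\}}\}.$$

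These bounds prove a) and b). The sum of $2^{s+1}$ over all $s$ with $u_s<|Y|$ is at most a constant times $Y^2\ell(|Y|)$. So under (2.5) the first bound is summable, which proves c). □

## 4. Proof of Theorem 2.2

*Step 1: the distribution.* All design points lie on the first coordinate axis, which we identify with $\mathbb R$. Put $t_s=(n_s/s)^{1/2}$, and choose $s_0\ge10$ with $\mathbf P\{U>t_{s_0}\}\le1/2$. Realize $U$ on an atomless probability space. Let $A_s$, $s\ge s_0$, be disjoint events with

$$A_s\subset\{U>t_s\},\qquad\pi_s:=n_s\mathbf P(A_s)\le1 .$$

They will be specified in Step 4.

For each $s\ge s_0$ we define a *star*. Its *centre* is $z_s=5\cdot3^{-s}$, and its *leaf of index $j$* is the point $z_s+3^{-j}$. The star has

* light leaves of mass $s/(4n_s)$, with indices $s\le j<2^{s+1}$;
* heavy leaves of mass $2^{-v}$, with indices $j=2^{v+1}$ for $v\ge s$.

All leaves of all stars together have mass less than $1/2$.

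Set $X=z_s$ on $A_s$. Use part of the event $\{U\le t_{s_0}\}$ to give the leaves their masses, and set $X=-1$ elsewhere. Finally let

$$Y=\varepsilon UI_{\{U>t_{s_0}\}},$$

where $\varepsilon$ is a symmetric sign independent of $(X,U)$. Then $X$ is bounded, $m\equiv0$, the tail of $|Y|$ is as required, and $Y=0$ on every leaf.

*Step 2: a set of samples.* Let $n=n_s$. Write $S_u$ and $Q_u$ for the sum and the sum of squares of the responses observed at $z_u$. Let $F_s$ be the event that one of the first $n$ observations lies at $z_s$ and that the other $n-1$ have the following properties:

1. None lies at a centre $z_u$ with $u\ge s$.
2. Each light leaf of star $s$ holds at most $2s$ of them, and some light leaf of this star with index $j_0>2^s$ is empty.
3. In each star $u\le s$, the leaf of index $2^{s+1}$ holds at least $\sqrt n$ of them.
4. $\sum_{u<s}(S_u^2+Q_u)\le s^2n$.

The centres in property 1 have total mass at most $16/(15n)$. So that property has probability at least $e^{-16/15}-o(1)$ as $s\to\infty$.

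The other properties have probability tending to one. Indeed, the binomial tail bound shows that the first part of property 2 fails with probability at most $2^{s+1}(e/8)^{2s}$. The number of empty light leaves with index above $2^s$ has mean asymptotic to $2^se^{-s/4}\to\infty$. Its variance is at most its mean, because the indicators are pairwise negatively correlated. The counts in property 3 are binomial with mean at least $n^{3/4}/2$, and there are at most $s$ of them. Finally, the sum in property 4 has expectation at most $2n\mathbf EY^2$.

Let $Y_*$ be the response observed at $z_s$. Since $e^{-16/15}>1/4$, we have for large $s$

$$\mathbf P(F_s)\ge\pi_s/4,\qquad\mathbf E\{Y_*^2I_{F_s}\}\ge n_s\mathbf E\{U^2I_{A_s}\}/4.\tag{4.1}$$

A union bound over the indices of the two observations at the centres gives

$$\mathbf P(F_s\cap F_u)\le\pi_s\pi_u\qquad(s\ne u).\tag{4.2}$$

*Step 3: the selected bandwidth.* Assume $F_s$, and let $h=3^{-j}\in\mathcal Q_n$. Each star $u\le s$ has distance more than $3h/2$ from the rest of the support, and so does the point $-1$. The contribution of $-1$ to $CV_n(h)$ is therefore independent of $j$. The later stars contain only zero responses and contribute nothing.

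Consider a star $u\le s$. Its centre and its leaves of index greater than $j$ give one another weight one. Its leaf of index $j$, if there is one, has distance $h$ from the centre and distance in $[2h/3,h)$ from those inner leaves. Hence this leaf interacts only with itself and the centre. Leaves of index less than $j$ interact only with themselves.

Let $k$, $p$ and $\kappa$ be the numbers of observations at the centre, in the inner leaves and in leaf $j$. If $k=0$, the star contributes zero. Otherwise, with $D=k+p+\kappa-1$, it contributes

$$\sum_{i:X_i=z_u}\Big(Y_i-\frac{S_u-Y_i}{D}\Big)^2+\frac{pS_u^2}{(k+p-1)^2}+\frac{\kappa S_u^2}{(k+\kappa-1)^2}.$$

Since $D\ge\max\{k,p\}$ and $p\ge\sqrt n$, expanding the square shows that this equals

$$Q_u+\frac{\kappa S_u^2}{(k+\kappa-1)^2}+\Delta_u,\qquad|\Delta_u|\le\frac{5(S_u^2+Q_u)}{\sqrt n}.\tag{4.3}$$

By property 4 and $Y_*^2\ge n/s$,

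$$\sum_{u\le s}|\Delta_u|\le5(s^3+2)Y_*^2/\sqrt n .$$

For $j=j_0$ all middle terms in (4.3) vanish, because leaf $j_0$ of star $s$ is empty and the earlier stars have no leaf of that index. If instead leaf $j$ of star $s$ is occupied, the middle term of that star is $Y_*^2/\kappa\ge Y_*^2/(2s)$. All other middle terms are nonnegative.

For large $s$, every minimizer $3^{-j}$ therefore corresponds to an empty leaf of star $s$. At that leaf the estimate equals $Y_*$, and so

$$J_{n_s}(H_{n_s})\ge\frac{sY_*^2}{4n_s}\ge\frac14\quad\text{on }F_s.\tag{4.4}$$

*Step 4: the choice of $A_s$.* For $t_s\le t\le t_{s+1}$, the ratios $t^2\ell(t)/n_s$ and $\ell(t)/s$ lie between positive constants. Put $p_s=\mathbf P\{t_s<U\le t_{s+1}\}$. For (2.3) and (2.5), take $A_s\subset\{t_s<U\le t_{s+1}\}$ with $\pi_s=\min\{1,n_sp_s\}$.

If (2.3) fails, then

$$n_s\mathbf P\{U>t_s\}=\sum_{u\ge s}16^{-d(u-s)}n_up_u$$

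does not tend to zero. Hence $\pi_s\not\to0$, and (4.1) and (4.4) exclude convergence in probability.

If (2.5) fails, then $\sum\pi_s=\infty$. By (4.1), (4.2) and Lemma A.4, infinitely many $F_s$ occur with positive probability. Each $F_s$ is symmetric in the first $n_s$ observations, so the Hewitt–Savage law makes this probability one. Now use (4.4).

Suppose that (2.4) fails. We may assume that (2.3) holds, since otherwise convergence in probability already fails. Then $n_s\mathbf P\{U>t_s\}\le1$ for large $s$. For some $\delta>0$ we can choose large $s_1<s_2<\cdots$ such that

$$A_{s_k}=\{t_{s_k}<U\le t_{s_{k+1}}\}\quad\text{satisfies}\quad s_k\mathbf E\{U^2I_{A_{s_k}}\}\ge\delta .$$

Let the other $A_s$ be empty. By (4.1) and (4.4), $\mathbf EJ_n(H_n)\ge\delta/16$ for $n=n_{s_k}$. This proves a).

In b), monotonicity gives $L_{n_s}^2\ge\delta t_s^2$ for some $\delta\in(0,1)$ and infinitely many $s$. Choose an infinite set of such $s\ge10$ with $\sum1/s<\infty$. Let $U=2t_s$ with probability $1/n_s$ for these $s$, and $U=0$ otherwise. Then $\mathbf EU^2<\infty$. Take $s_0=10$ and $A_s=\{U=2t_s\}$. For large $s$ in the chosen set, $\mathbf P(F_s)\ge1/4$, and by Step 3 the truncated estimate has error at least $\delta/4$ on $F_s$. □

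## 5. Proof of Theorem 2.3

Throughout this section

$$\gamma=\tfrac1{100}\min\{\alpha,\beta-\alpha,1/d-\beta\},\qquad h=n^{-\beta},\qquad\lambda=\lceil\log n\rceil .$$

The two cases of the theorem differ only in the following geometric lemma.

**Lemma 5.1.** *There is $c_4>0$ such that, for large $n$, the following objects exist: an integer $N\le n^\gamma$ with $\log N\ge c_4\ell(n)$, bandwidths $G_1,\dots,G_N\in\mathcal Q_n$, and nonzero vectors $a_1,\dots,a_N\in\lambda^{-3}h\mathbb Z^d$ of length at most $hn^{3\gamma}$, such that for every $j$*

$$\|a_j\|_{G_j}\le4\lambda^{-3},\qquad\|a_l\|_{G_j}\ge\lambda^4\ \ (l\ne j),\qquad\|a_i-a_l\|_{G_j}\ge\lambda^4\ \ (i\ne l).\tag{5.1}$$

*Moreover, if $|l-j|\ge2$ and $j'\in\{j-1,j+1\}$ lies between $j$ and $l$, then*

$$\|a_l-a_{j'}\|_{G_j}\le\|a_l\|_{G_j}-\lambda^3.\tag{5.2}$$

*Proof of Lemma 5.1.* Put $\Lambda=\lambda^8$. All vectors will lie in the plane of the first two coordinates. We first define matrices $\bar G_j\in\mathcal H_n$.

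In the diagonal case let $N=\lfloor\sqrt{\log n}\rfloor$, so that $\Lambda^N=n^{o(1)}$. Set

$$\bar G_j=h\operatorname{diag}(\Lambda^j,\Lambda^{N+1-j},1,\dots,1),\qquad a_l=\lambda^{-3}h(\Lambda^l,\Lambda^{N+1-l}).$$

Then $\bar G_j^{-1}a_l=\lambda^{-3}(\Lambda^{l-j},\Lambda^{j-l})$. For $|l-j|\ge2$ put $\theta=\Lambda^{1-|l-j|}$.

In the case of full matrices let $N=\lfloor n^\gamma\rfloor$ and $g=h(1+N\Lambda)$. Let $A_j$ be the shear which replaces $x_2$ by $x_2-j\Lambda x_1$, and set

$$\bar G_j=g(A_j^TA_j)^{-1/2},\qquad a_l=\lambda^{-3}g(1,l\Lambda).$$

The eigenvalues of $\bar G_j$ lie in $[h,h(1+N\Lambda)^2]$. Also $\|x\|_{\bar G_j}=\|A_jx\|/g$ and $A_ja_l/g=\lambda^{-3}(1,(l-j)\Lambda)$. For $|l-j|\ge2$ put $\theta=1/|l-j|$.

In both cases, for large $n$, $\bar G_j\in\mathcal H_n$ and the vectors have the required lengths. The formulas give (5.1) for $\bar G_j$, with $2\lambda^{-3}$ and $\lambda^5/2$ in place of $4\lambda^{-3}$ and $\lambda^4$. They also give $a_{j'}=\theta a_l+v$ with $\|v\|_{\bar G_j}\le1$.

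Choose $G_j\in\mathcal Q_n$ close to $\bar G_j$. Then (5.1) holds, and

$$\|a_l-a_{j'}\|_{G_j}\le(1-\theta)\|a_l\|_{G_j}+2\le\|a_l\|_{G_j}-\|a_{j'}\|_{G_j}+4 .$$

This implies (5.2). □

*Proof of Theorem 2.3.*

*Step 1: the distribution.* We construct a disjoint union of open balls of total volume one. The variable $X$ is uniform on this union, and $Y=\sigma(X)\varepsilon$. Here $\varepsilon$ is an independent symmetric sign and $\sigma$ is constant on each ball.

Stage $k\ge1$ uses a large sample size $n=n_k$ and an amplitude $t=t_k$ with

$$n/\ell(n)\le t^2\le n.\tag{5.3}$$

They will be specified in Step 5. Put $y^2=n^{1-10\gamma}$, so that $0<y\le t$ for large $n$.

The stage consists of three stars, located at $2^{-i}e_1$ for $i=3k,3k+1,3k+2$, where $e_1$ is the first unit vector. Each star has a *centre*, which is a ball of volume $1/n$ around its location. It also has *leaves*, which are balls whose midpoints are displaced from that location by the offsets below. On all leaves $\sigma=0$.

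| Star | $\sigma$ on the centre | Set of offsets | Volume of each leaf |
|---|---|---|---|
| 1 | $y$ | $\{\lambda^2a_j:j\le N\}$ | $N/n$ |
| 2 | $t$ | $\{\lambda^{-2}(a_i-a_l):i<l\}$ | $N/n$ |
| 3 | $t$ | $\{a_j:j\le N\}$ | $(\log N)/(2n)$ |

Star 1 will force the selected window to reach some $a_j$. Star 2 will prevent it from connecting different leaves of star 3. The large error will occur in star 3.

For large $n$, all these balls have radius at most $hn^{-\gamma}$. They are disjoint, since the offsets are nonzero points of $\lambda^{-5}h\mathbb Z^d$. Their radii in every norm $\|\cdot\|_H$, $H\in\mathcal Q_n$, are at most $n^{-\gamma}$. Each star has diameter at most $hn^{4\gamma}$, and the stage has volume at most $N^3/n$.

Put $n_0=2$. We take $n_k>n_{k-1}$ so large that the stage has volume at most $2^{-k}/n_{k-1}$, and that the star at $2^{-i}e_1$ stays within distance $2^{-i}/4$ of its location. The volume left over by all stages lies in $[1/2,1]$. It is assigned to a base ball with midpoint $-de_1$, on which $\sigma=0$.

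At stage $k$, call the base ball and the earlier stars *old*. In Steps 2–4, asymptotic statements refer to $n\to\infty$ with the earlier stages fixed. They are uniform in $t$ satisfying (5.3) and in the volume of the base ball. Thus $n_k$ can be chosen before the later stages are known.

*Step 2: a set of samples.* Let $C_0(H)$ be the cross-validation sum computed from the old observations alone, and let $\Sigma$ be the sum of their squared responses. Define $C_1(H),C_2(H),C_3(H)$ in the same way as $C_0(H)$, from the three stars. Let $E_k$ be the event that the first $n$ observations have the following properties:

1. None belongs to a later stage.
2. The centre of star 1 holds exactly two observations, with opposite responses. The other two centres hold exactly one each.
3. Each leaf of stars 1 and 2 holds at least $N/2$ observations. The three stars hold at most $2N^3$ in total.
4. For some $1<j_0<N$, leaf $j_0$ of star 3 is empty and its leaves $j_0\pm1$ hold at least two observations each.
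5. Each old observation has another old observation within distance $h$.
6. $|C_0(H)-\Sigma|\le y^2$ for all $H\in\mathcal Q_n$.

Property 1 fails with probability at most $2^{-k}$.

By Poisson approximation, the counts in the balls of stage $k$ are within total variation distance $N^6/n\to0$ of independent Poisson variables with the same means. Hence property 2 has limiting probability $e^{-3}/4$, and property 3 has limiting probability one. In the Poisson model, a given triple of consecutive leaves of star 3 has the pattern in property 4 with probability $(1-o(1))N^{-1/2}$. There are $\lfloor N/3\rfloor$ disjoint triples, so property 4 also has limiting probability one.

The old set is a finite union of balls. The $h$-neighbourhood of each of its points therefore contains old mass at least $ch^d$, with $c>0$ independent of $n$. Thus property 5 fails with probability at most $n\exp(-c(n-1)h^d)\to0$.

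For property 6, let $L$ bound $\sigma$ on the old set, and condition on the design. Write $W_{ij}$ for the normalized leave-one-out weights among the old observations. Cover the old set by $O(h^{-d})$ disjoint cubes of diameter less than $rh$. If the cube of $X_i$ holds $p$ old observations, then $\max_jW_{ij}\le2/(bp)$. Consequently

$$0\le\mathbf E\{C_0(H)\mid X_1,\dots,X_n\}-\Sigma\le L^2\sum_{i,j}W_{ij}^2=O(h^{-d})=o(y^2).\tag{5.4}$$

Apply Lemma A.1 to the signs, with the bounded differences from Lemma 3.3. Property 6 fails with probability at most $2|\mathcal Q_n|\exp(-cy^4/n)\to0$, for some $c>0$ independent of $n$.

Since $e^{-3}/4>1/100$, we can take each $n_k$ so large that $\mathbf P(E_k)\ge1/100-2^{-k}$. The events $E_k$ are symmetric in the first $n_k$ observations. By the Hewitt–Savage law,

$$\mathbf P\{E_k\text{ occurs infinitely often}\}=1.\tag{5.5}$$

*Step 3: a candidate with a small score.* We work on $E_k$. Call a quantity *negligible* if it is $O(n^{-q})$ for every $q$, uniformly on this event and over $H\in\mathcal Q_n$. In particular, $K_H(x)$ is negligible whenever $\|x\|_H\ge\lambda/2$.

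The old set and the three stars are separated by distances bounded below independently of $n$. Hence

$$CV_n(H)=C_0(H)+C_1(H)+C_2(H)+C_3(H)+o(1)\tag{5.6}$$

uniformly in $H$. For boxed kernels there is no remainder. For the Gaussian kernel, weights between different parts are at most $\exp(-cn^{2\alpha})$. Each observation receives weight at least $\exp(-n^{8\gamma}/2)$ from another observation in its own part. As all responses are bounded by $\sqrt n$, the remainder is negligible.

In stars 2 and 3, the central observation contributes exactly $t^2$. Write $C_i(H)=t^2+P_i(H)$ for $i=2,3$. Thus $P_i(H)\ge0$ is the sum of the squared predictions at the observations in the leaves.

Consider $G=G_{j_0}$. By (5.1), the centre of star 1 and its leaf $j_0$ give each other weight at least $b$. The predictions at the two central observations are therefore $O(y/N)$. If leaf $j_0$ holds $p\ge N/2$ observations, each prediction there is $O(y/p)$. In the other leaves, the central weights are negligible and the denominators are at least $b$. It follows that

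$$C_1(G)=(2+o(1))y^2.$$

The last argument also shows that $P_2(G)$ is negligible, and that the predictions in leaves $j_0\pm1$ of star 3 are negligible.

For a boxed kernel, the other predictions in the leaves of star 3 vanish by (5.1). For the Gaussian kernel, let $x$ be an observation in leaf $l$, where $|l-j_0|\ge2$, and let $z$ be the central observation. By property 4 and (5.2), some observation $x'$ in one of the leaves $j_0\pm1$ satisfies $\|x-x'\|_G\le\|x-z\|_G-\lambda$. Then

$$K_G(x-z)/K_G(x-x')\le e^{-\lambda^2/2}.$$

So $P_3(G)$ is negligible in both cases.

Since $CV_n(H_n)\le CV_n(G)$, property 6 and (5.6) now imply

$$C_1(H_n)+P_2(H_n)+P_3(H_n)\le5y^2.\tag{5.7}$$

*Step 4: the selected bandwidth.* Suppose that $\|\lambda^2a_j\|_{H_n}>\lambda$ for all $j$. Then the two central observations of star 1 predict each other up to a negligible error. Their responses are opposite, so $C_1(H_n)\ge(8-o(1))y^2$, contrary to (5.7). Hence

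$$\|a_j\|_{H_n}\le1/\lambda\quad\text{for some }j.\tag{5.8}$$

Next suppose that an occupied leaf of star 2 or 3 has an offset $v$ with $\|v\|_{H_n}\le r/2$. An observation in that leaf then contributes at least

$$\Big(\frac{bt}{2N^3}\Big)^2\ge\frac{b^2n^{1-6\gamma}}{4\ell(n)}$$

to $P_2(H_n)+P_3(H_n)$. For large $n$ this exceeds $5y^2$, again contrary to (5.7).

Two conclusions follow. First, leaf $j$ of star 3, with $j$ from (5.8), is empty. Second, since all leaves of star 2 are occupied,

$$\|a_i-a_l\|_{H_n}>r\lambda^2/2\qquad(i\ne l).$$

At every point of that empty leaf, the central observation of star 3 thus has weight at least $b$, while all other observations together have negligible weight. We have shown that, on $E_k$,

$$\mu\big\{x:|m_n^{(H_n)}(x)|\ge t/2\big\}\ge\frac{\log N}{2n}\ge\frac{c_4\ell(n)}{2n}.\tag{5.9}$$

*Step 5: the choice of $n_k$ and $t_k$.* For a), there are arbitrarily large $t$ with $\phi(t)\le t^2\ell(t)/(k2^{k+1})$. Take such a $t$ and put $n=\lceil2^k\phi(t)\rceil$. Then

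$$kn/\ell(n)\le t^2\le n,\qquad\phi(t)/n\le2^{-k}.$$

So (5.3) holds, and $n$ can be as large as the preceding steps require. Furthermore,

$$\mathbf E\phi(|Y|)\le\phi(0)+3\sum_k\phi(t_k)/n_k<\infty .$$

By (5.9), $J_{n_k}(H_{n_k})\ge c_4k/8$ on $E_k$. The lower bound on $\mathbf P(E_k)$ and (5.5) prove a).

For b), fix $\delta\in(0,1/4)$ such that $L_n^2\ge\delta n/\ell(n)$ for infinitely many $n$. Choose $n_k$ among these with $\ell(n_k)\ge2^k$, and set $t_k^2=n_k/\ell(n_k)$. Then $\mathbf EY^2\le3$. By (5.9), the truncated estimate has error at least $c_4\delta/2$ on $E_k$. □

Finally, we verify the last claim of Remark 3. For the distributions just constructed, $T_LY$ has regression function zero. Apply the weight bound in (5.4) to all observations and use (3.3). This gives

$$\max_{H\in\mathcal Q_n}\mathbf EJ_n(H)\le O(L^2n^{d\beta-1})+2c_1\mathbf E(Y-T_LY)^2 .$$

The right side tends to zero when first $n\to\infty$ and then $L\to\infty$.

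## Appendix

### A. *Auxiliary results*

**Lemma A.1.** (McDiarmid (1989)) *If a function $F$ of $n$ independent random variables changes by at most $c$ when one argument is replaced, then $\mathbf P\{|F-\mathbf EF|\ge u\}\le2\exp(-2u^2/(nc^2))$ for $u>0$.*

**Lemma A.2.** (Kohler *et al.* (2003), Lemma 4.2) *Let $F$ be a bounded symmetric measurable function of $n$ independent identically distributed random vectors. Let $\tilde F$ arise from $F$ by replacing the last vector with an independent copy. For every integer $q\ge1$,*

$$\mathbf E|F-\mathbf EF|^{2q}\le C_qn^q\,\mathbf E|F-\tilde F|^{2q},$$

*where $C_q$ depends only on $q$.*

**Lemma A.3.** (Devroye and Krzyżak (1989), special case) *Let $K$ be boxed or Gaussian and let $Y$ be bounded. If deterministic scalars satisfy $h_n\to0$ and $nh_n^d\to\infty$, then $\int|m_n^{(h_n)}-m|\,d\mu\to0$ a.s., and hence $J_n(h_n)\to0$ a.s.*

**Lemma A.4.** (Kochen and Stone (1964)) *If $\sum_s\mathbf P(F_s)=\infty$, then*

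$$\mathbf P\{F_s\text{ occurs infinitely often}\}\ge\limsup_{k\to\infty}\frac{\big(\sum_{s\le k}\mathbf P(F_s)\big)^2}{\sum_{s,u\le k}\mathbf P(F_s\cap F_u)} .$$
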